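# A Covering Approach to Polyhedral Bounds in Concave Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Fukushima and Waki (2012). The theorem applies to discounted concave dynamic programs whose endogenous state lies in a polytope and whose shocks take finitely many values. It says that two polyhedral approximations of the Bellman operator are monotone contractions, that their fixed points enclose the value function, and that suitable grids make the enclosure uniformly as tight as desired. We obtain both sides from one covering argument, applied to the gap between the two approximations. The proof does not use continuity of the value function and constructs no auxiliary polytope. It requires only a bounded, upper semicontinuous, concave return and non-empty feasible sets with a closed convex graph.

## 1 Introduction

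This paper revisits the convergence theory of a numerical method for concave dynamic programming due to Fukushima and Waki (2012), henceforth FW. The method approximates continuation values from below using lotteries over finitely many states, and from above using affine functions with finitely many slopes. The main result of FW, their Theorems 2L and 2U, is that both versions of value iteration converge and that their limits are bounds on the value function $V$ which can be made uniformly tight.

The hard part is tightness, because $V$ may be infinitely steep at the boundary of the state space. There are two familiar ways to proceed. The first, taken by FW, is to fit a polytope between two vertical translates of the subgraph of $V$. One such polytope is described by its vertices to get the lower bound, and another by its facets to get the upper bound. The second is to combine uniform continuity with a fine triangulation for the lower bound, and to apply Dini's theorem to affine majorants for the upper bound. Both treat the two bounds separately, and both need to know beforehand that $V$ is continuous. That takes an argument of its own, since lower hemicontinuity of the feasible correspondence is not among the assumptions.

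Our aim is to show that these steps can be skipped by comparing the two approximations with each other. Their gap is at most the expected slack of any admissible affine majorant under any admissible lottery. One majorant that nearly touches at $x$, together with lotteries that put nearly all their mass on $x$, therefore makes the gap small near $x$. A finite cover then delivers both grids at once. The only outside tools are the contraction mapping theorem, compactness, and the separation of a point from a closed convex set. Continuity of $V$ comes out as a consequence.

The ingredients have well known precedents. The contraction step follows Blackwell (1965), and its use with nonexpansive approximations is due to Gordon (1995) and Stachurski (2008); we claim nothing new there. The finite cover is the one in the proof of Dini's theorem. Writing points near $x$ as mixtures that load heavily on $x$ is the idea behind the semicontinuity theorem of Gale, Klee, and Rockafellar (1968), although we do not use that theorem. Passing from a polytope to its simplex of weights is also a standard step (e.g., Dilworth, Howard, and Roberts, 1998). Our contribution is to apply these devices to the gap, so that one argument does the work of three.

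Several later papers prove related results under different hypotheses. Yee (2018) obtains bounding fixed points for convex problems with finitely many actions, with convergence on compact subsets of an open state space. Yang (2018) studies the lottery approximation over a finite horizon and bounds its error using Lipschitz constants and the mesh size. Akian, Chancelier, and Tran (2020) also work with the gap between two approximations, and show that it vanishes along selected trajectories in finite horizon Lipschitz problems. These results do not give uniform bounds up to a boundary at which $V$ is infinitely steep.

Like the original, our proof gives no bound on the size of the grids. We also leave aside FW's updating formulas (their Theorems 3L and 3U), which concern implementation and play no role in convergence.

## 2 Setup

We keep FW's notation. The endogenous state space $X\subset\mathbb{R}^n$ is the convex hull of finitely many vertices $e_1,\dots,e_k$. Shocks lie in a finite set $Z$ and have transition probabilities $\pi(z'|z)$, and returns are discounted by $\beta\in(0,1)$. We assume that:

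- the return $r:X\times X\times Z\to\mathbb{R}$ is bounded, and each $r(\cdot,\cdot,z)$ is upper semicontinuous and concave;
- each feasible set $\Gamma(x,z)\subset X$ is non-empty, and each graph $G_z=\{(x,y)\in X\times X: y\in\Gamma(x,z)\}$ is closed and convex.

FW take $r$ to be continuous and concave, and $\Gamma(x,z)=\{y\in X:h(x,y,z)\ge 0\}$ with $h$ continuous and concave in $(x,y)$. This is a special case.

Let $B$ be the space of bounded real functions on $X\times Z$ with the supremum norm $\|\cdot\|$. The Bellman operator $\mathbb{T}:B\to B$ is

$$\mathbb{T}v(x,z)=\sup_{y\in\Gamma(x,z)}\Big\{r(x,y,z)+\beta\sum_{z'\in Z}v(y,z')\pi(z'|z)\Big\}. \tag{1}$$

For every real $c$ it satisfies

$$v\le w+c\quad\Longrightarrow\quad \mathbb{T}v\le\mathbb{T}w+\beta c. \tag{2}$$

Any operator on $B$ with this property is monotone (take $c=0$) and a $\beta$-contraction (take $c=\|v-w\|$, then exchange $v$ and $w$). The value function $V$ is the unique fixed point of $\mathbb{T}$ in $B$.

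## 3 Approach

We first recall the two approximations. A *state grid* is a finite set $\hat X\subset X$ containing $e_1,\dots,e_k$. A *slope grid* is a finite set $\hat P\subset\mathbb{R}^n$ containing $0$. For bounded $f:X\to\mathbb{R}$, set

$$\mathbb{L}f(x)=\max_{\mu\in M(x,\hat X)}\sum_{\hat x\in\hat X}\mu(\hat x)f(\hat x),\qquad \mathbb{U}f(x)=\min_{p\in\hat P}\{p\cdot x-f^*(p)\}.$$

Here $M(x,\hat X)$ is the set of lotteries (probability distributions) on $\hat X$ with mean $x$, and $f^*(p)=\inf_{y\in X}\{p\cdot y-f(y)\}$. The function $x\mapsto p\cdot x-f^*(p)$ is the lowest affine majorant of $f$ with slope $p$. Thus $\mathbb{U}f$ is the pointwise minimum of the affine majorants of $f$ whose slopes lie in $\hat P$.

Both $\mathbb{L}f$ and $\mathbb{U}f$ take values between $\inf f$ and $\sup f$, the latter because $0\in\hat P$. Applied to $v(\cdot,z)$ for each $z$, the two operators therefore map $B$ into $B$. The definitions give, for every real $c$,

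$$v\le w+c\quad\Longrightarrow\quad \mathbb{L}v\le\mathbb{L}w+c\ \text{ and }\ \mathbb{U}v\le\mathbb{U}w+c. \tag{3}$$

Together with Jensen's inequality they also give

$$v\le\mathbb{U}v\ \text{ for all } v,\qquad \mathbb{L}v\le v\ \text{ if $v$ is concave in $x$}. \tag{4}$$

FW's approximate Bellman operators are $\mathbb{T}^L=\mathbb{T}\mathbb{L}$ and $\mathbb{T}^U=\mathbb{T}\mathbb{U}$.

We need two lemmas, which are proved along with the theorems in appendix A. Let $C$ be the set of $v\in B$ for which each $v(\cdot,z)$ is upper semicontinuous and concave. The first lemma is routine. It replaces the stronger statement that $V$ is continuous and concave, which FW take as standard.

**Lemma 1.** *(i) If $v\in C$, then the supremum in (1) is attained and $\mathbb{T}v\in C$. Moreover $V\in C$. (ii) If $v\in B$, then $\mathbb{L}v,\mathbb{U}v\in C$.*

In particular the suprema defining $\mathbb{T}^L$ and $\mathbb{T}^U$ are maxima, as they are written in FW.

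The second lemma carries the proof. It rests on the following inequality. If $a\ge f$ is affine with slope in $\hat P$, and $\mu\in M(y,\hat X)$, then

$$\mathbb{U}f(y)-\mathbb{L}f(y)\ \le\ a(y)-\sum_{\hat x\in\hat X}\mu(\hat x)f(\hat x)\ =\ \sum_{\hat x\in\hat X}\mu(\hat x)\,(a-f)(\hat x). \tag{5}$$

The right side involves $f$ only at grid points. We never have to compare $f(y)$ with nearby values of $f$, which is why continuity is not needed.

**Lemma 2.** *For any $v\in C$ and $\eta>0$ there are grids $\bar X$ and $\bar P$ such that $\|\mathbb{U}v-\mathbb{L}v\|\le\eta$ whenever $\hat X\supset\bar X$ and $\hat P\supset\bar P$.*

For given grids, write

$$\delta=\|\mathbb{U}V-\mathbb{L}V\|,\qquad \rho=\frac{\beta\delta}{1-\beta}.$$

The next statement contains FW's Theorems 2L and 2U.

**Theorem 3.** *Under the assumptions of section 2:*

*(i) For any grids, $\mathbb{T}^L$ and $\mathbb{T}^U$ are monotone $\beta$-contractions on $B$.*

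*(ii) Their unique fixed points $V^L$ and $V^U$ satisfy $V-\rho\le V^L\le V\le V^U\le V+\rho$.*

*(iii) For any $\epsilon>0$ there are grids $\bar X$ and $\bar P$ such that $V-\epsilon\le V^L$ whenever $\hat X\supset\bar X$, and $V^U\le V+\epsilon$ whenever $\hat P\supset\bar P$.*

For completeness we also record what this gives after finitely many iterations. The statement covers FW's Theorems 4L, 4U, and 5, and the deduction is essentially theirs.

**Theorem 4.** *Under the same assumptions, let $v_0^L,v_0^U\in B$ satisfy $v_0^L\le\mathbb{T}^Lv_0^L$ and $v_0^U\ge\mathbb{T}^Uv_0^U$, as the constants $\inf r/(1-\beta)$ and $\sup r/(1-\beta)$ respectively do. Put $v_N^L=(\mathbb{T}^L)^Nv_0^L$ and $v_N^U=(\mathbb{T}^U)^Nv_0^U$. Then:*

*(i) $v_N^L\uparrow V^L$ and $v_N^U\downarrow V^U$ uniformly.*

*(ii) $\mathbb{L}v_N^L\le V^L\le V\le V^U\le\mathbb{U}v_N^U$ for all $N$, and $\epsilon_N=\|\mathbb{U}v_N^U-\mathbb{L}v_N^L\|$ converges to a limit no greater than $\delta+2\rho$.*

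*(iii) Any policy $g$ that attains the maximum in (1) for $v=\mathbb{L}v_N^L$ has value within $\epsilon_N$ of $V$.*

## 4 Example

A one-dimensional example shows how (5) copes with an infinite slope. Take $X=[0,1]$, a single shock, $r(x,y)=\sqrt{x}$, and $\Gamma(x)=\{0\}$. Then $V(x)=\sqrt x$, which has no Lipschitz constant and no supergradient at $0$.

For $\eta\in(0,1)$, the affine function $a(y)=\eta/2+y/(2\eta)$ lies above $V$. Its slack is $\eta/2$ at $0$ and less than $1/(2\eta)$ at $1$. Put its slope in $\hat P$, and use the lottery with mass $1-y$ at $0$ and mass $y$ at $1$. Inequality (5) gives

$$\mathbb{U}V(y)-\mathbb{L}V(y)\le\frac{\eta}{2}+\frac{y}{2\eta}\le\eta\qquad\text{for }0\le y\le\eta^2.$$

So one slope controls both errors on a neighborhood of the singular point. The proof of Lemma 2 makes the same calculation around every point.

## A Proofs

### A.1 Proof of Lemma 1

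Let $K\subset X\times\mathbb{R}^j$ be a compact convex set that projects onto $X$, and let $F:K\to\mathbb{R}$ be upper semicontinuous and concave. Then

$$\varphi(x)=\max\{F(x,u):(x,u)\in K\}$$

is well defined. It is concave because a convex combination of maximizers is feasible at the corresponding combination of states. It is upper semicontinuous because each set $\{\varphi\ge c\}$ is the projection of the compact set $\{F\ge c\}$.

(i) Apply this with $K=G_z$ and $F$ the objective in (1). This gives attainment and $\mathbb{T}C\subset C$. Since $C$ contains $0$ and is closed under uniform limits, $V=\lim_N\mathbb{T}^N0\in C$.

(ii) For $\mathbb{L}v$, take $K=\{(x,\mu):x\in X,\ \mu\in M(x,\hat X)\}$ and $F(x,\mu)=\sum_{\hat x}\mu(\hat x)v(\hat x,z)$. Each $\mathbb{U}v(\cdot,z)$ is a minimum of finitely many affine functions. ∎

### A.2 Proof of Lemma 2

Since $Z$ is finite and we may take unions of grids, it suffices to treat one function $f=v(\cdot,z)$. Let $\Delta$ be the compact set of probability vectors in $\mathbb{R}^k$. The map $m(\lambda)=\sum_i\lambda_ie_i$ takes $\Delta$ onto $X$. Fix $\lambda\in\Delta$ and let $x=m(\lambda)$.

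*The majorant.* The point $(x,f(x)+\eta)$ lies outside the closed convex set $H=\{(y,s)\in X\times\mathbb{R}:s\le f(y)\}$. It can therefore be strictly separated from $H$ (Rockafellar, 1970, Corollary 11.4.2): there are $q\in\mathbb{R}^n$ and $b,c\in\mathbb{R}$ with

$$q\cdot y+bs\ \le\ c\ <\ q\cdot x+b\,(f(x)+\eta)\qquad\text{for all }(y,s)\in H.$$

Taking $(y,s)=(x,f(x))$ shows that $b>0$. Hence $a(y)=(c-q\cdot y)/b$ satisfies $a\ge f$ and $(a-f)(x)<\eta$. Choose $t\in(0,1)$ so small that

$$(1-t)\,(a-f)(x)+t\max_i\,(a-f)(e_i)\le\eta. \tag{6}$$

*The lotteries.* Let

$$W_\lambda=\{\nu\in\Delta:\ \nu_i\ge(1-t)\lambda_i\ \text{ for all } i\}.$$

This is a neighborhood of $\lambda$ in $\Delta$, since the inequalities with $\lambda_i=0$ hold throughout $\Delta$ and the others are strict at $\nu=\lambda$.

For $\nu\in W_\lambda$, place mass $1-t$ on $x$ and add mass $\nu_i-(1-t)\lambda_i$ to each $e_i$. The added masses are non-negative and sum to $t$, and the resulting lottery has mean $m(\nu)$. So if $\hat X$ contains $x$ and $\hat P$ contains the slope of $a$, then (5) and (6) give

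$$\mathbb{U}f(m(\nu))-\mathbb{L}f(m(\nu))\le\eta\qquad\text{for all }\nu\in W_\lambda.$$

*The cover.* Finitely many of the neighborhoods $W_\lambda$ cover $\Delta$. Let $\bar X$ consist of their points $x$ together with $e_1,\dots,e_k$, and let $\bar P$ consist of their slopes together with $0$. For any grids containing these, $0\le\mathbb{U}f-\mathbb{L}f\le\eta$ on $m(\Delta)=X$, where the first inequality comes from (4). ∎

### A.3 Proof of Theorem 3

(i) By (2) and (3), both $\mathbb{T}^L$ and $\mathbb{T}^U$ have property (2).

(ii) Lemma 1 and (4) give $V-\delta\le\mathbb{L}V\le V\le\mathbb{U}V\le V+\delta$. Using (3), and then (2) with $\mathbb{T}V=V$ and $\beta(\delta+\rho)=\rho$, we get

$$\begin{aligned}
V-\rho\le v\le V&\ \Longrightarrow\ V-\delta-\rho\le\mathbb{L}v\le V\ \Longrightarrow\ V-\rho\le\mathbb{T}^Lv\le V,\\
V\le v\le V+\rho&\ \Longrightarrow\ V\le\mathbb{U}v\le V+\delta+\rho\ \Longrightarrow\ V\le\mathbb{T}^Uv\le V+\rho.
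\end{aligned}$$

Iterate each line from $v=V$ and pass to the limit.

(iii) Apply Lemma 2 to $V$ with $\eta=(1-\beta)\epsilon$. Then $\rho\le\epsilon$ whenever $\hat X\supset\bar X$ and $\hat P\supset\bar P$, so (ii) gives both bounds. Since $V^L$ does not depend on $\hat P$ and $V^U$ does not depend on $\hat X$, each bound needs only its own inclusion. ∎

### A.4 Proof of Theorem 4

The two constants satisfy the hypotheses because $\mathbb{L}$ and $\mathbb{U}$ leave constants unchanged.

(i) Monotonicity of the operators propagates the initial inequalities, and the contraction property gives the limits.

(ii) By Lemma 1, $v_{N+1}^L=\mathbb{T}\mathbb{L}v_N^L$ belongs to $C$. Hence (i), (3), and (4) give

$$\mathbb{L}v_N^L\le\mathbb{L}v_{N+1}^L\le v_{N+1}^L\le V^L\le V\le V^U\le v_N^U\le\mathbb{U}v_N^U. \tag{7}$$

By (3), $\epsilon_N\to\|\mathbb{U}V^U-\mathbb{L}V^L\|$. By (3) and Theorem 3 (ii),

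$$0\le\mathbb{U}V^U-\mathbb{L}V^L\le(\mathbb{U}V+\rho)-(\mathbb{L}V-\rho)\le\delta+2\rho.$$

(iii) The value $V_g$ of $g$ is the fixed point of the monotone contraction $\mathbb{G}$ obtained by setting $y=g(x,z)$ in (1). Let $w=\mathbb{L}v_N^L$. By (7), $w\le v_{N+1}^L=\mathbb{T}w=\mathbb{G}w$. Also $\mathbb{G}V\le\mathbb{T}V=V$. Iterating $\mathbb{G}$ yields $w\le V_g\le V$, and (7) gives $V\le w+\epsilon_N$. ∎
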